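# Schema Finding for Mark-Up Encodings: Linear Time for Separable Encodings and a Dichotomy for the Prefix Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Web pages are produced by inserting nested data into fixed mark-up. The schema finding problem asks to recover the type, the encoding and the data from the pages alone. Crescenzi and Mecca solved it in polynomial time for rich samples and *prefix* encodings. These satisfy four conditions: tuples, lists and optionals are each wrapped in tags, and the delimiters of a list or optional are disjoint from those of its child.

We define a larger class, the *separable* encodings, whose members may violate all four conditions and may contain a restricted form of disjunction. For this class we solve the problem in linear time on a random access machine. The sample has to be rich only in its structure, not in its values. On any other sample from a separable encoding, the inferred wrapper accepts the sample and no page outside the target language.

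For types without disjunction, we also classify all sixteen subsets of the four conditions. For three subsets, the solution is unique and is found in linear time. For the other thirteen, solutions need not be unique, and it is NP-hard to find a type and an encoding for which the sample is rich. The hardness proof uses unbounded tag alphabets and nesting depth.

## 1 Introduction

A data-intensive Web site publishes a database through scripts that surround values with HTML tags. An application that needs those values must undo this process, by means of a parser called a *wrapper*. Since sites are numerous and change often, it is desirable to infer wrappers from unlabeled pages, and to know when the result is correct.

### 1.1 Background

Inferring a wrapper is a problem of learning from positive examples. Regular languages cannot be identified in the limit from such examples [11], and the characteristic samples required by classical algorithms for subclasses are seldom found among real pages.

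Grumbach and Mecca [12] proposed a database condition instead. A sample is *rich* if it makes full use of its type; for example, every list must occur with two different cardinalities. Crescenzi and Mecca [8] developed this idea into the theory of the RoadRunner system. Their main result [8, Theorems 2 and 3] is that the algorithm *match* recovers the wrapper of any prefix mark-up encoding from any rich sample, in polynomial time. To our knowledge, this has remained the strongest guarantee for the problem. Later work is discussed in Section 8.

### 1.2 The Prefix Conditions

The definition of prefix encoding is motivated in [8] by an example in which a rich sample has two explanations. That example does not show which parts of the definition are needed. The question matters because many real pages are not prefix encodings [9]. Moreover, *match* does not handle disjunction, and no explicit polynomial is given for its running time. This paper addresses these three points.

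## 2 Overview and Contributions

Figure 1 shows our running example. We write `a[...]` for an element with tag `a`, `a` alone for an empty element, and `#` for a value. A page gives an author's name, an optional email, a list of awards and a list of books. Each book has either one price or an old and a new price.

```
body[ h1[#]
      br ( tt[#] )? br
      hr ( img dt[#] dd[#] img )+ hr
      div[ ( div[ i[#] span[ ( b[em[#]] | s[em[#] em[#]] ) ] ] )+ ] ]
```

*Figure 1: A Separable Wrapper*

No element wraps the optional, the list of awards, or a single award. The list of books and its tuples use the same tag. Thus all four prefix conditions fail, and there is also a disjunction. Nevertheless, the wrapper is separable.

Our contributions are the following:

- we define the separable encodings, and show that they include all prefix encodings (Proposition 1);
- we give an algorithm that recovers the type, the encoding and the data from any structurally rich sample of a separable encoding, and that does not overgeneralize on poorer samples (Theorem 1);
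- we prove that on pages of a separable encoding it runs in linear time, regardless of nesting depth (Theorem 2);
- we determine exactly which subsets of the prefix conditions guarantee a unique solution, and prove NP-hardness for all the others (Theorem 3).

As in [8], pages are noise-free, come from one encoding, and have tags that can be told apart from values. Unlike *match*, our algorithm reads all pages together and treats every value as data, even one that never changes. We report no experiments.

The paper is organized as follows. Sections 3 and 4 set up the problem. Section 5 explains the technique on the example, and Section 6 gives the algorithm. Section 7 states the theorems, and Section 8 discusses related works. The longer proofs are in the appendices.

## 3 Preliminary Definitions

**Types and Instances.** There is one *basic* type $U$, whose instances are values. The other types are built as follows.

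- A *tuple* $[T_1,\dots,T_n]$ has fields that are not tuples, and at least one field is not optional.
- A *list* $\langle T\rangle$ has a tuple type $T$ as its child. Its instances are non-empty.
- An *optional* $(T)?$ has a basic or list type as its child. Its instances may be null.
- A *variant* $(T_1|\cdots|T_r)$, $r\ge2$, has tuple types as its alternatives. An instance selects one of them.

We regard a type as a tree whose root is a tuple. Types without variants are called *union-free*; they are the nested tuple types of [8].

**Pages and Forests.** A page is a balanced string of tokens, each an opening tag, a closing tag or a value. We identify balanced strings with ordered forests, in the notation of Figure 1.

The *label* of a tree is its root tag, or \# if the tree is a value. The *length* $|F|$ of a forest is its number of trees, and its *label word* is the sequence of their labels. Prefixes of forests consist of whole trees. A tree or forest is *live* if it contains a value, and *dead* otherwise.

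A word is *primitive* if it is not a power of a shorter word. Every non-empty word is a power of a unique primitive word, its *root*.

**Expressions.** An *expression* is a sequence of *items*. An item is either an *atom*, \# or $a[E]$, or a *choice*, $(B)^+$, $(B)?$ or $(B_1|\cdots|B_r)$. Here $E$ and the *bodies* $B,B_i$ are expressions. The atom \# matches any value, and the language $L(E)$ is defined as usual.

Atoms have labels as trees do. An atom is *variable* if \# occurs in it. An expression is *flat* if all its items are atoms, and *solid* if it matches only live forests. Outside Appendix B, the letters $u,v,p,q,x,y$ denote possibly empty dead forests, and $M$ denotes a variable atom.

## 4 Problem Formalization

### 4.1 Richness

**Definition 1 (Rich Samples)** *A sequence of instances of a type is* structurally rich *if every list node occurs with two different cardinalities, every optional node occurs both null and non-null, and every alternative of every variant occurs. It is* rich *if, in addition, every basic node occurs with two different values.*

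For union-free types, richness is the notion used in [8].

### 4.2 Well-Formed Encodings

**Definition 2 (Well-Formed Encodings)** *An encoding of a type $\sigma$ gives each node $\alpha$ two non-empty strings of tags, the delimiters $start(\alpha)$ and $end(\alpha)$, whose concatenation is balanced. We set*
$$enc(\alpha)=start(\alpha)\,core(\alpha)\,end(\alpha).$$
*The core is \# for a basic node, and the concatenation of the encodings of the fields for a tuple. For a list, optional or variant, it is the corresponding choice, with the encodings of the children as bodies. The* wrapper *$enc(\sigma)$ is the encoding of the root.*

An instance $I$ resolves the choices and supplies the values. It thus yields a page $enc(I)$, together with a parse of that page by the wrapper. The grammar for delimiters in [8] is slightly narrower than ours. Our positive results therefore apply to it, and Appendix B shows that the negative ones do too.

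A node $\alpha$ is *wrapped* if some tag opened in $start(\alpha)$ is closed in $end(\alpha)$. In that case $enc(\alpha)$ has the form $pMq$. Otherwise both delimiters are dead forests. The *prefix* encodings of [8] are the encodings of union-free types that satisfy the following conditions:

- **(WT)** every tuple is wrapped;
- **(WL)** every list is wrapped;
- **(WO)** every optional is wrapped;
- **(PC)** no symbol in the delimiters of a list or optional occurs in the delimiters of its child.

The *contents* of a wrapper are the wrapper itself and every $E$ such that $a[E]$ is one of its variable atoms, at any depth.

**Lemma 1** *In every wrapper:*

1. *no two choices are adjacent, and every body begins with an atom labeled by a tag;*
2. *every body is solid, and every flat body contains a solid atom;*
3. *every content has the form $uMv$ or $u\,core(\alpha)\,v$. If it is not solid, it has the form $uMv$ or $u(B)?v$, and it matches exactly one dead forest.*

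*Proof.* (1) Delimiters are non-empty, and a start delimiter begins with an opening tag.

(2) By induction on types, every instance of a non-optional type contains a value. The child of a list, optional or variant is never optional. If every atom of a flat body could match a dead tree, the body could match a dead forest.

(3) The wrapper itself has one of the two forms. The outer tags of a variable atom $a[E]$ lie in $start(\alpha)$ and $end(\alpha)$, respectively, for some node $\alpha$. If they are the innermost such pair for $\alpha$, then $E=u\,core(\alpha)\,v$; otherwise $E=uMv$. Only the core of an optional can fail to be solid, and then the only dead match is $uv$. For $uMv$, uniqueness follows by induction. □

### 4.3 Separable Encodings

**Definition 3 (Separable Encodings)** *An encoding is* separable *if every content of its wrapper has one of the following forms:*

- **(a)** *$u\,(pMq)^+\,v$.*
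- **(b)** *$u\,(p_1M_1q_1|\cdots|p_rM_rq_r)\,v$, where the triples $(p_i,\text{label of }M_i,q_i)$ are distinct.*
- **(c)** *$u\,(B)?\,v$, where either $B=pMq$, or $B$ has form (a) and $v$ does not begin with the first label of $B$.*
- **(d)** *A sequence of atoms, lists and optionals, in which the body $B$ of each choice is flat and:*
  - **(d1)** *the label of the atom just after the choice, if any, does not occur in the label word of $B$;*
  - **(d2)** *for a list, the label of the atom just before it, if any, differs from the last label of $B$; moreover, $B$ has exactly one variable atom or has a primitive label word;*
  - **(d3)** *for an optional, the first label of $B$ labels no atom of the sequence and occurs in the label word of no other body of the sequence.*

In Figure 1, the content of `body` has form (d), that of the outer `div` has form (a), and that of `span` has form (b). The remaining contents are flat, and so have form (d).

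**Proposition 1** *An encoding of a union-free type is separable if it satisfies (WT), (WO), and at least one of (WL) and (PC).*

*Proof.* By Lemma 1(3), a content that is not flat equals $u\,core(\alpha)\,v$ with $\alpha$ not basic.

If $\alpha$ is a list, (WT) gives form (a).

Let $\alpha$ be an optional. If its child is basic or wrapped, the body is $pMq$. Otherwise the child is an unwrapped list, so the body has form (a), and (PC) holds and gives the condition on $v$. In both cases we have form (c).

Let $\alpha$ be a tuple. By (WO), the only choices among the items are unwrapped lists. If there is one, (PC) holds. Its body is $pMq$ by (WT), and the labels of this body come from the delimiters of the child. The two neighboring atoms come from the delimiters of the list. Hence (d1) and (d2) hold. □

### 4.4 Schema Finding Problem

Let $H$ be a subset of the four prefix conditions.

**Definition 4 (Schema Finding Problem, SFP($H$))**
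**Input:** *pages $w_1,\dots,w_n$, for which a solution is promised to exist.*
**Output:** *a* solution, *that is, a union-free type $\sigma$, an encoding that satisfies $H$, and a rich sequence of instances with $enc(I_i)=w_i$.*

The boundary between adjacent delimiters leaves no trace in the pages. We therefore identify encodings of a type that define the same map from instances to pages, and an algorithm may present this map by any expression that defines it. The problem of [8, Definition 11] is the case in which $H$ contains all four conditions. That of [8, Definition 8] is the case $H=\emptyset$.

## 5 The Alignment Technique

Algorithm *match* compares a wrapper with one page. When they disagree, it proposes a repeated pattern and tests it by recursive matching. Our algorithm also learns from disagreements, but it needs no recursive tests. It collects *all* the forests produced by one content and determines the items of that content before descending.

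Consider the children of `body` in a rich sample for Figure 1. We read all these forests in parallel. After `h1 br`, some show `tt` and others show `br`. Some forests have no `tt` at all, so this label opens an optional.

The next disagreement is between `img` and `hr`. Both occur in every forest, so we are at the end of an iteration of a list. The label seen more recently, `img`, is the one that continues the list. The trees from there up to the next `hr` form complete iterations, and the root of their label word gives the body.

Once the level is aligned, we descend into each group of aligned trees. Inside the outer `div`, labels cannot distinguish the list from its tuples, but the regular spacing of live trees reveals the iterations. Most of the correctness proof shows that these different tests cannot mislead one another.

## 6 The Algorithm

### 6.1 Operator *merge*

A *column* is a family of trees with the same label. On a column, *merge* returns:

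- one of the trees, if all are dead;
- \#, if the label is \#;
- otherwise $a[\mathit{infer}(\mathcal F)]$, where $a$ is the label and $\mathcal F$ consists of the child forests of all trees of the column.

### 6.2 Algorithm *infer*

The input is a family $\mathcal F$ of forests, at least one of them live. If a forest $xNy$ has $N$ as its only live tree, its *outline* is $(x,\text{label of }N,y)$. The first applicable rule is used.

**Rule 1 (Optional).** *There is a dead forest $D$ in $\mathcal F$, and the lengths are not all equal.*
Let $x$ be the longest common prefix of $D$ and some live forest, and write $D=xy$. Obtain $\mathcal F'$ from the live forests by removing their first $|x|$ and last $|y|$ trees. Return $x\,(\mathit{infer}(\mathcal F'))?\,y$.

**Rule 2 (Variant).** *Every forest has exactly one live tree, and there are at least two outlines.*
For each outline $(x,a,y)$, form $x\,\mathit{merge}(C)\,y$, where $C$ consists of the live trees of the forests with that outline. Return the disjunction of these expressions.

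**Rule 3 (List).** *The lengths are not all equal, and there are dead forests $x,\gamma,y$ such that:*

- *every forest has the form $xN_1\gamma N_2\cdots\gamma N_k\,y$ with $k\ge1$, where the trees $N_i$ of all forests are live and form one column $C$;*
- *if $q$ is the longest common prefix of $\gamma$ and $y$, and $\gamma=qp$, then $p$ is a suffix of $x$.*

Write $x=x'p$ and $y=qy'$. Return $x'\,(p\,\mathit{merge}(C)\,q)^+\,y'$.

**Rule 4.** Otherwise, return $\mathit{scan}(\mathcal F)$.

### 6.3 Operator *scan*

Append an end marker $\dashv$ to every forest and treat it as a label. Keep a cursor in each forest, initially at its start, and a stack of columns and completed choices. Repeat the following steps.

**1. Agreement.** Suppose that all cursors show the same label. If it is $\dashv$, stop. Otherwise push the current trees as a column and advance all cursors.

If the cursors disagree, they show exactly two labels. The next two steps name one of them $b$ and the other $d$. In each forest that shows $b$, the *stretch* runs from the cursor up to, but excluding, the next label $d$.

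**2. Discovering an Optional.** Suppose that one of the two labels is absent from the label word of some forest. Call it $b$. Consume the stretches and align them position by position into columns. Push an optional with these columns as its body.

**3. Discovering a List.** Otherwise, let $b$ be the label of the topmost column on the stack that has either of the two labels. Consume the stretches, and let $S$ be one of them. Let $\rho$ be the length of the root of its label word.

Cut $S$ into blocks of $\rho$ trees. If every block is live, set $\ell=\rho$. Otherwise let $\ell$ be $|S|$ divided by the number of live trees of $S$.

Cut all stretches into blocks of $\ell$ trees. While the top of the stack is a column that has the last label of $S$, pop $\ell$ columns; they give one further block for each forest. Align all blocks into $\ell$ columns, and push a list with these columns as its body.

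At the end, apply *merge* to every column, including those inside choices, and return the stack from bottom to top.

Every rule also records how each forest resolves the choices it introduces. Thus *infer* produces a parse of every input page.

## 7 Correctness and Complexity

The pages do not always determine on which side of a parenthesis a dead forest lies. A *rearrangement* of an expression is the result of zero or more of the following steps, applied at any depth:
$$(xB)^+x\to x(Bx)^+,\qquad (xB)?\,x\to x(Bx)?,\qquad u(B_1|\cdots|B_r)v\to(uB_1v|\cdots|uB_rv),$$
where $x$ is non-empty, and permutations of alternatives.

The type is read from an expression by erasing its tags. Up to the order of alternatives, rearrangement preserves the type and the page assigned to each instance. In particular, it preserves the language.

**Theorem 1 (Correctness)** *Let $enc$ be a separable encoding of $\sigma$, let $W=(enc(I_1),\dots,enc(I_n))$ with $n\ge1$, and let $R=\mathit{infer}(W)$. Then*
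$$W\subseteq L(R)\subseteq L(enc(\sigma)).$$
*If $I_1,\dots,I_n$ is structurally rich, then $R$ is a rearrangement of $enc(\sigma)$, and the computed parses yield $I_1,\dots,I_n$, up to the order of alternatives.*

We use a unit-cost random access machine with logarithmic word size. On an input of $N$ tokens, tags are represented by integers of magnitude $O(N)$.

**Theorem 2 (Complexity)** *On pages produced by a separable encoding, with $N$ tokens in total, infer computes the expression and the parses in time $O(N)$. The constant depends on neither the type nor the encoding.*

Both proofs are in Appendix A. Under (PC), a body and the text following its choice begin with different symbols, so no rearrangement step applies to a prefix wrapper. With Proposition 1, we obtain a stronger form of the main theorem of [8].

**Corollary 1** *For a prefix encoding and a structurally rich sample, infer returns exactly $enc(\sigma)$, in linear time.*

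The two inclusions of Theorem 1 also give characteristic samples in the sense of [2, 8].

**Corollary 2** *If $W$ encodes a structurally rich sample under a separable encoding, then $L(enc(\sigma))$ is the least language of a separable wrapper that contains $W$. These languages are identifiable in the limit from positive examples.*

*Proof.* If $W$ is contained in another such language $L'$, two applications of Theorem 1 give $L(enc(\sigma))=L(\mathit{infer}(W))\subseteq L'$.

For identification, rerun *infer* on all pages seen so far whenever the current expression rejects a new page. An incorrect hypothesis defines a proper subset of the target, so it is eventually replaced. Once the pages include a structurally rich sample, any replacement is correct and final. □

Our last result shows that Proposition 1 cannot be improved by discarding further conditions.

**Theorem 3 (Dichotomy)** *Let $H\subseteq\{\mathrm{WT},\mathrm{WL},\mathrm{WO},\mathrm{PC}\}$.*

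1. *If $H$ contains (WT), (WO), and at least one of (WL) and (PC), then every input of SFP($H$) has a unique solution, computable in linear time.*
2. *Otherwise, some input has two solutions, and SFP($H$) is NP-hard, with no bound imposed on the tag alphabet or the nesting depth.*

*Both statements remain true if Definition 4 requires only structural richness.*

For part 1, Proposition 1 and Theorem 1 show that every solution coincides with the one read from the output of *infer*. Theorem 2 gives the time bound. Part 2 is proved in Appendix B. It concerns types for which the sample is rich, and does not rule out efficient algorithms that return other wrappers.

## 8 Related Works

The framework comes from Grumbach and Mecca [12] and from Crescenzi and Mecca [8]. The former give polynomial on-line algorithms for their mark-up encodings of nested relations. They observe linear behavior in practice, because few tuples suffice with high probability; Theorem 2 is a worst-case bound. From [8] we take the use of mismatches to discover lists and optionals. Their example of ambiguity is the basis of our second switch in Appendix B.

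Crescenzi and Merialdo [9] transform pages in order to bring them into the prefix class, and evaluate the method experimentally. ExAlg [3] infers templates, including disjunctions, from the occurrence counts of tokens. FiVaTech [13] merges document trees level by level, using tree matching, alignment and pattern mining. Our top-down organization is similar to that of FiVaTech; what we add is a set of rules that is provably exact on every rich sample of the class. Cetorelli et al. [7] introduce landmark grammars and pose extraction as an optimization problem, which is a different objective.

Yang, Ramakrishnan and Kifer [15] proved the closest earlier lower bound: inferring unambiguous schemas is NP-complete when null attributes are omitted from the pages. Theorem 3 concerns the model of [8], in which a null attribute leaves its delimiters behind. It includes classes in which every optional is wrapped.

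Learning a separate expression for each context in a tree is also the approach of XML schema inference [5]. The algorithms in that area typically bound the number of occurrences of a label in an expression [4, 10]. Separability imposes no such bound, although it restricts the nesting of choices within one element.

## References

[1] Aho, A. V., Hopcroft, J. E., and Ullman, J. D. *The Design and Analysis of Computer Algorithms.* Addison-Wesley, 1974.

[2] Angluin, D. Inductive inference of formal languages from positive data. *Information and Control 45* (1980), 117–135.

[3] Arasu, A., and Garcia-Molina, H. Extracting structured data from Web pages. In *SIGMOD* (2003).

[4] Bex, G. J., Gelade, W., Neven, F., and Vansummeren, S. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Transactions on the Web 4*, 4 (2010).

[5] Bex, G. J., Neven, F., and Vansummeren, S. Inferring XML Schema Definitions from XML data. In *VLDB* (2007), pp. 998–1009.

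[6] Cai, J., and Paige, R. Using multiset discrimination to solve language processing problems without hashing. *Theoretical Computer Science 145* (1995), 189–228.

[7] Cetorelli, V., Atzeni, P., Crescenzi, V., and Milicchio, F. The smallest extraction problem. *Proceedings of the VLDB Endowment 14*, 11 (2021), 2445–2458.

[8] Crescenzi, V., and Mecca, G. On automatic information extraction from large Web sites. Tech. Rep. RT-DIA-76-2003, Università Roma Tre, 2003. Journal version in *Journal of the ACM 51*, 5 (2004). Our numbering refers to the report.

[9] Crescenzi, V., and Merialdo, P. Wrapper inference for ambiguous Web pages. *Applied Artificial Intelligence 22* (2008).

[10] Freydenberger, D. D., and Kötzing, T. Fast learning of restricted regular expressions and DTDs. *Theory of Computing Systems 57* (2015).

[11] Gold, E. M. Language identification in the limit. *Information and Control 10*, 5 (1967), 447–474.

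[12] Grumbach, S., and Mecca, G. In search of the lost schema. In *ICDT* (1999), pp. 314–331.

[13] Kayed, M., and Chang, C.-H. FiVaTech: Page-level Web data extraction from template pages. *IEEE Transactions on Knowledge and Data Engineering 22*, 2 (2010), 249–263.

[14] Knuth, D. E., Morris, J. H., and Pratt, V. R. Fast pattern matching in strings. *SIAM Journal on Computing 6*, 2 (1977), 323–350.

[15] Yang, G., Ramakrishnan, I. V., and Kifer, M. On the complexity of schema inference from Web pages in the presence of nullable data attributes. In *CIKM* (2003).

## A Proof of the Correctness and Complexity Theorems

Fix a separable wrapper. Call an expression *admissible* if it is a content of the wrapper, or if it has the form $uMv$ or (a) with $M$ a solid atom of the wrapper.

A family of parses by $E$ is *full* if it takes every list in $E$ with two cardinalities, every optional in both ways, and every alternative, at all depths. Full parses reach every \#. Theorem 1 is the case $E=enc(\sigma)$ of the next lemma.

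**Lemma 2** *Let $E$ be admissible. Let $\mathcal F$ be a family of forests, at least one of them live, each with a given parse by $E$. Then $R=\mathit{infer}(\mathcal F)$ satisfies $\mathcal F\subseteq L(R)\subseteq L(E)$. If the given parses are full, then $R$ is a rearrangement of $E$, and the computed parses correspond to the given ones.*

*Proof.* We use induction on the total number of choices and variable atoms in $E$. We begin with two observations.

*Columns.* Suppose that all trees of a column are matched by one atom $A$ of $E$. Then *merge* returns an atom $A'$ that matches them, with $L(A')\subseteq L(A)$. Indeed, if all are dead, they are equal by Lemma 1(3). The case $A=\#$ is immediate, and the remaining case is the induction hypothesis.

Suppose also that the parses are full and the column contains every tree matched by $A$. If $A$ is variable, the column then has a live tree, and the parses inside $A$ are full. Hence $A'$ is a rearrangement of $A$, with corresponding parses.

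*Uniform families.* Suppose that every choice among the items of $E$ has flat bodies and is resolved in the same way in all forests. Then *scan* meets no disagreement, and each of its columns is matched by one atom. So, if Rule 4 is used, the two inclusions hold. Such parses can be full only if $E$ is flat, and then the last assertion holds too.

We now consider the four forms.

**Case (a): $E=u(pMq)^+v$.** The atom $M$ is solid, so Rule 1 does not apply. If all cardinalities are equal, Rules 2 and 3 do not apply either, and the family is uniform.

Otherwise some forest has two live trees, which excludes Rule 2. The first condition of Rule 3 holds with $x=up$, $\gamma=qp$ and $y=qv$. Let $s$ be the longest common prefix of $p$ and $v$, and write $p=sp'$ and $v=sv'$. The longest common prefix of $\gamma$ and $y$ is $qs$, and the rest of $\gamma$ is $p'$, a suffix of $x$. Rule 3 therefore returns
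$$us\,(p'M'qs)^+\,v',$$
where $M'$ is the merge of all trees matched by $M$. Apart from the replacement of $M$ by $M'$, this is a rearrangement of $E$. The observation on columns finishes the case.

**Case (b).** Each $M_i$ is solid, so every forest has exactly one live tree. Two forests have the same outline exactly when they use the same alternative. If only one alternative is used, Rule 4 is applied to a uniform family. Otherwise Rule 2 returns the disjunction of $up_iM_i'q_iv$ over the alternatives used. The observation on columns again applies.

**Case (c): $E=u(B)?v$.** If no forest is dead, the parses are not full. All forests then match the admissible expression $uBv$, and we apply the induction hypothesis to it.

Otherwise, every dead forest equals $uv$ and every live forest is longer, so Rule 1 applies.

If $B$ has form (a), the condition on $v$ gives $x=u$ and $y=v$. The recursive call receives exactly the forests matched by $B$.

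If $B=pMq$, define $s,p',v'$ as in Case (a). Since $M$ is solid, $x=us$ and $y=v'$. The recursive call receives forests parsed by $p'Mqs$, and $us\,(p'Mqs)?\,v'$ is a rearrangement of $E$.

In both situations the induction hypothesis gives the claim.

**Case (d).** Suppose first that $E$ is not solid, and apply Lemma 1(3). If $E=uMv$, Rule 4 is applied to a uniform family. If $E=u(B)?v$, the flat body $B$ encodes a basic node or a wrapped list. Thus $B=pMq$, and we are in Case (c).

We may now assume that $E$ is solid, so Rule 1 does not apply.

**Claim 1** *Rule 2 does not apply.*

Since $E$ is solid, it has a solid atom $M$, either as an item or in the body of a list. Suppose that each forest has exactly one live tree. This tree is then the only occurrence of $M$. By Lemma 1(2), all optionals among the items are null, the list containing $M$ (if any) has cardinality one, and there is no other list. Every other atom in use matches its unique dead tree. Hence all outlines are equal, which proves the claim.

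**Claim 2** *If Rule 3 applies, the conclusion of the lemma holds.*

Under Rule 3, each label of $\gamma$ occurs in $x$ or $y$, so all forests have the same set of labels. By (d3), each optional among the items is null in all forests or in none. The lengths differ, so some list $(B)^+$ among the items has at least two iterations in some forest. Write $B=PMQ$ with $M$ a solid atom.

Let $\ell=|\gamma|+1$. Between the first and last live trees of a forest, the labels have period $\ell$, and exactly every $\ell$-th tree is live. Consider the trees from one occurrence of $M$ up to, but excluding, the next. There are $|B|$ of them, so $|B|=e\ell$ for an integer $e$.

Their label word is an $e$-th power and a cyclic shift of the label word of $B$, so the latter is also an $e$-th power. They include $e$ live trees, matched by $e$ different atoms of $B$. By (d2), $e=1$. Thus successive occurrences of $M$ are successive live trees, and $\gamma$ has the label word of $QP$.

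Suppose that, in some forest, a live tree follows the last occurrence of $M$. That occurrence is then followed by the labels of $QPM$. So the tree just after the list has the first label of $B$, contrary to (d1).

Suppose that a live tree precedes the first occurrence of $M$. That occurrence is then preceded by the labels of $MQP$. So the tree just before the list has the last label of $B$, contrary to (d2).

The live trees are therefore exactly the occurrences of $M$. It follows that no other item is a list, that the optional items are always null, and that every other atom in use always matches its unique dead tree. Delete those optionals and replace those atoms by their dead trees. We obtain an expression $E^\circ$ of form (a), with $\mathcal F\subseteq L(E^\circ)\subseteq L(E)$. If the parses are full, then $E^\circ=E$. The argument of Case (a) now proves the claim.

**Claim 3** *If Rule 4 is used, scan recovers each choice among the items of $E$ whose resolution varies in $\mathcal F$, and unrolls the others. Each column is matched by one atom. The columns of a recovered choice contain all trees matched by the respective atoms of its body.*

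We follow the items of $E$ from left to right. The invariant is that each cursor stands at the end of the part of its forest matched by the items already treated. Atoms, and choices with a constant resolution, produce only agreements and preserve the invariant.

For a varying choice with body $B$, let $b$ be the first label of $B$. Let $d$ be the label of the next item, which is an atom by Lemma 1(1), or $\dashv$ if there is none. Every forest contains $d$. By (d1), $d$ does not occur in the label word of $B$.

If the choice is an optional, the cursors show $b$ and $d$. By (d3), $b$ is absent from the forests in which the optional is null. So step 2 is taken and selects $b$, and the stretches are exactly the matches of $B$.

If the choice is a list, let $k\ge1$ be its least cardinality. The scan pushes $k|B|$ columns, after which the cursors show $b$ and $d$. Both labels occur in every forest, so step 3 is taken. The top $|B|$ columns include label $b$ and exclude label $d$, so $b$ is selected. The stretches are exactly the remaining iterations.

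We check that $\ell=|B|$. The label words of $S$ and $B$ have the same root. If that of $B$ is primitive, then $\rho=|B|$, and every block is live by Lemma 1(2). Otherwise, by (d2), each iteration has exactly one live tree, and it consists of at least two blocks. Some block is then dead, and the second formula gives $\ell=|B|$.

The popping loop next removes the first $k$ iterations. Below them, the stack is empty or has on top the column of the preceding atom. By (d2) the loop stops there. Thus the blocks are exactly the iterations of the list, and the invariant is restored. This proves Claim 3.

With the observation on columns, Claim 3 gives the two inclusions. For full parses no choice is unrolled, which gives the last assertion. □

*Proof of Theorem 2.* We use two standard tools. First, the root of a word is computable in linear time from its failure function [14]. Second, strings of integers of magnitude $O(N)$ can be grouped by equality in time linear in their number and total length [6]. One repeatedly splits the groups on their next symbol, using one global table of buckets and clearing only the entries touched.

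Build the forests of the pages and mark the live trees. Then give the dead subtrees integer names, equal exactly for equal trees. This is done by grouping them, in order of height, by their label and the names of their children, as in tree isomorphism testing [1]. The total cost is $O(N)$. Afterwards, dead trees can be compared in constant time.

Let the *size* of a call be $\sum_{F\in\mathcal F}(1+|F|)$. Apart from recursion, Rules 1–3 can be tested and executed in time linear in the size. Rule 2 uses grouping. For Rule 3, we read $x,\gamma,y$ from a forest with at least two live trees and check them against all forests.

For *scan*, we first count in a global table the number of forests in which each label occurs. The entries are cleared before any recursive call. Inspecting the cursors costs $O(|\mathcal F|)$. An agreement either consumes one tree per forest or ends the scan, and every disagreement is followed by an agreement on $d$. Each stretch is consumed once. The search down the stack visits only columns that are then popped, and each column is popped at most once. So *scan* is also linear in the size of the call.

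Each page, and the child forest of each input node, takes part in at most two calls. The second can arise only from Rule 1, and it contains no dead forest. The sizes of all calls therefore sum to $O(N)$.

Finally, the dead trees copied to the output come from disjoint parts of the input. Recording the parses costs a constant per forest and choice, and a constant per iteration, which is within the bounds above. □

## B Proof of the Lower Bound

We prove Theorem 3(2) by reduction from satisfiability. Each literal is represented by a record, placed inside a chain of ambiguous contexts that we call switches. The switches allow any consistent set of literal records to share their attributes with a reference record. The reference record can be part of a rich solution only if those literals satisfy every clause.

In this appendix, $a,b,g,k,o,r,t,z,\mathit{yes},\mathit{no},v_i,c_h$ are distinct tags. All values in a page equal one value $e\in\{1,2\}$. We write $K$ for $k[e]$ in a page and for $k[\#]$ in a wrapper. Double brackets $⟦\ ⟧$ mark segments that will later be repeated; they are not part of the page.

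### B.1 Three Switches

A switch consists of two contexts $\Phi(Z)$ and $\Psi(Z)$, and two wrapper constructions $\mathrm{Join}(E)$ and $\mathrm{Split}(E,E')$. The arguments $E,E'$ and the results are encodings of lists wrapped in $z$. The parses are chosen to have these properties:

- **(S1)** $\mathrm{Join}(E)$ parses both $\Phi(Z)$ and $\Psi(Z)$, passing $Z$ to the same copy of $E$.
- **(S2)** $\mathrm{Split}(E,E')$ parses $\Phi(Z)$ passing $Z$ to $E$, and $\Psi(Z)$ passing $Z$ to $E'$.
- **(S3)** Outside $Z$, every marked segment consists of complete consecutive iterations of a list, and every list has such a marked segment.

Every $H$ in Theorem 3(2) is contained in one of the three sets below. We use the corresponding switch.

**Switch 1: $\{\mathrm{WT},\mathrm{WL},\mathrm{PC}\}$.**
$$
\begin{aligned}
\Phi(Z)&=z[\,⟦\,t[\,g\;aZa\;bKb\;g\,]\,⟧\,], &
\mathrm{Join}(E)&=z[(t[\,g\,(bKb)?\,aEa\,(bKb)?\,g\,])^+],\\
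\Psi(Z)&=z[\,⟦\,t[\,g\;bKb\;aZa\;g\,]\,⟧\,], &
\mathrm{Split}(E,E')&=z[(t[\,g\,(aEa)?\,bKb\,(aE'a)?\,g\,])^+].
\end{aligned}
$$
The delimiters of each optional are its two neighboring empty elements. The empty elements inside its body are added to the delimiters of its child.

**Switch 2: $\{\mathrm{WL},\mathrm{WO},\mathrm{PC}\}$.** Let $\Gamma(X)=g\,K\,o[X]\,g$.
$$
\begin{aligned}
\Phi(Z)&=z[\,⟦\,\Gamma(Z)\,\Gamma(\epsilon)\,⟧\,], &
\mathrm{Join}(E)&=z[(\Gamma((E)?))^+],\\
\Psi(Z)&=z[\,⟦\,\Gamma(\epsilon)\,\Gamma(Z)\,⟧\,], &
\mathrm{Split}(E,E')&=z[(\Gamma((E)?)\,\Gamma((E')?))^+].
\end{aligned}
$$
The first and last $g$ of the body delimit the tuple, and $o$ wraps each optional. In Split, the middle $gg$ belongs to the start delimiter of the second $K$.

**Switch 3: $\{\mathrm{WT},\mathrm{WO}\}$.** Let $\Theta(X)=t[K\,o[X]]$.
$$
\begin{aligned}
\Phi(Z)=\Psi(Z)&=z[\,⟦\,t[\,g\,⟦gg\,\Theta(\epsilon)⟧\,gg\,\Theta(Z)\,gg\,⟦\Theta(\epsilon)\,gg⟧\,g\,]\,⟧\,],\\
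\mathrm{Split}(E,E')&=z[(t[\,g\,(gg\,\Theta((E)?))^+\,g\;g\,(\Theta((E')?)\,gg)^+\,g\,])^+].
\end{aligned}
$$
Set $\mathrm{Join}(E)=\mathrm{Split}(E,E)$. Each inner list is delimited by its two neighboring $g$'s. The tree $\Theta(Z)$ can belong to either list. We assign it to the second when Split parses $\Psi$, and to the first in all other cases.

Properties (S1)–(S3), and the stated conditions on delimiters, can be read directly from these expressions.

### B.2 The Pages

Let $\varphi$ be a formula in conjunctive normal form, with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_s$, where $s\ge1$. List all literals as $\lambda_1,\dots,\lambda_m$, with $m=2n$. For $0\le j\le m$, define the *record*
$$R_j=r[\,K\;v_1[V_1]\cdots v_n[V_n]\;c_1[D_1]\cdots c_s[D_s]\,]$$
as follows.

- For $j=0$, every $V_i$ is empty, and every $D_h$ is $z[t[\mathit{yes}[e]\,\mathit{no}[e]]]$, with no mark.
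- For $j\ge1$, $V_i$ is $\mathit{yes}[e]$ if $\lambda_j=x_i$, is $\mathit{no}[e]$ if $\lambda_j=\neg x_i$, and is empty otherwise. The forest $D_h$ is $z[⟦t[\mathit{yes}[e]\,\mathit{no}[e]]⟧]$ if $\lambda_j\in C_h$, and is empty otherwise.

Let $Z^j_0=z[⟦R_j⟧]$. For $1\le i\le m$, let $Z^j_i=\Psi(Z^j_{i-1})$ if $i=j$, and $Z^j_i=\Phi(Z^j_{i-1})$ otherwise. The *base pages* are $t[Z^j_m]$, for all $j$ and both values of $e$.

The input $W_\varphi$ consists of the base pages and of every page obtained from one of them by writing one marked segment twice. Each base page has $O(m+s)$ tokens and marks, so $W_\varphi$ is constructed in polynomial time.

**Lemma 3** *Let $\tau$ satisfy $\varphi$. Then $W_\varphi$ has a rich solution that satisfies the conditions of the chosen switch. In this solution, for $j\ge1$, the record $R_j$ is matched by the same atom as $R_0$ exactly when $\lambda_j$ is true under $\tau$.*

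*Proof.* Let $Y=z[(t[\mathit{yes}[\#]\,\mathit{no}[\#]])^+]$. Let $l_i$ be the tag *yes* if $x_i$ is true under $\tau$, and *no* otherwise. Define
$$E_0=z[(r[\,K\;v_1[(l_1[\#])?]\cdots v_n[(l_n[\#])?]\;c_1[(Y)?]\cdots c_s[(Y)?]\,])^+].$$
Define $E'_0$ in the same way from the complementary assignment. Then $E_0$ parses $Z_0^j$ when $j=0$ or $\lambda_j$ is true, and $E_0'$ parses it when $\lambda_j$ is false.

For $1\le i\le m$, let $E'_i=\mathrm{Join}(E'_{i-1})$, and let
$$E_i=\begin{cases}\mathrm{Join}(E_{i-1})&\text{if }\lambda_i\text{ is true},\\ \mathrm{Split}(E_{i-1},E'_{i-1})&\text{otherwise.}\end{cases}$$
The wrapper $t[E_m]$ satisfies the conditions of the switch. By (S1) and (S2), it parses all base pages. The record $R_0$ and the records of true literals reach one and the same copy of $E_0$. The record of a false literal $\lambda_j$ is diverted at level $j$ and reaches a copy of $E_0'$.

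Use the same parse for both values of $e$. Parse the remaining pages by repeating the marked iterations, so that they reach no new nodes. Every basic node that is reached then receives both values.

Every list that is reached has two cardinalities. Indeed, it has a marked segment in any base page that reaches it, except when it is a copy of $Y$ and the record is $R_0$. Such a copy belongs to a clause $C_h$. It is also reached by the record of a true literal of $C_h$, in which its iteration is marked.

It remains to make the optionals rich. We do so by two operations.

- Delete each outermost optional that is never non-null, together with its subtree. Append its two delimiters to the end delimiter of the nearest surviving field on its left. If there is none, prepend them to the start delimiter of the field on its right.
- Replace each remaining optional that is never null by its child, concatenating their delimiters.

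The pages are unchanged. The result is a legal type, all its nodes are reached, and the instances are rich. Wrapped nodes remain wrapped.

For Switches 1 and 2 we must also check (PC). The delimiters of tuples are unchanged. They use only $t,r$ in Switch 1 and only $t,r,g$ in Switch 2, and in neither case does a list acquire one of these tags. Inside a record, the delimiters of a surviving optional use only tags $v_i,c_h$, which those of its child do not use.

The two optionals of a tuple in Switch 1 are complementary, so they are both kept unchanged or both removed. In Switch 2, the delimiters of a deleted optional go to the adjacent basic field $K$. Hence (PC) is preserved. □

Now consider any structurally rich solution for $W_\varphi$, with any well-formed encoding of a union-free type. Let $r[E]$ be the atom that matches the record of the base page with $j=0$ and $e=1$. Let $J$ be the set of indices $j\ge1$ such that this atom also matches a copy of $R_j$, possibly with a repeated segment.

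**Lemma 4** *The literals $\lambda_j$ with $j\in J$ are consistent, and every clause contains one of them. The set $J$ is computable in polynomial time from the type and the instances.*

*Proof.* The child forests of all records have the same label word, and its labels are distinct.

We first show that $E$ is flat. If an item of $E$ were a list, it would have two iterations in some record. By Lemma 1(1), a label would then be repeated. If an item were an optional, its neighbors would be atoms or the ends of $E$. These occupy the same positions in every record, so the optional would always cover the same number of trees. This contradicts richness.

Thus $E$ has one atom for each label. At least two of these atoms are variable, namely those labeled $k$ and $c_1$. By Lemma 1(3), $E$ is the core of a tuple surrounded by dead forests. Hence each variable atom of $E$ wraps a single field of that tuple.

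*Consistency.* Suppose that the content of the atom labeled $v_i$ matches both $\mathit{yes}[e]$ and $\mathit{no}[e']$. These forests have no common label, so no item of that content is an atom. By Lemma 1(1), the content is a single list or optional. Its body begins with one fixed label, which is a contradiction.

*Clauses.* In $R_0$, the atom labeled $c_h$ covers two values. Its field is therefore a list or an optional list. By richness, this list has at least two iterations in some record matched by $r[E]$. By Lemma 1(1), the tree labeled $c_h$ in that record contains two siblings with the same label. No copy of $R_0$ has this property. The record is thus a copy of some $R_j$ with $j\in J$ and $D_h$ non-empty, so $\lambda_j\in C_h$.

*Computation.* Bodies begin with tags, whereas every tree labeled $k$ contains just a value. By richness, the atom labeled $k$ is therefore $k[\#]$. So a record is matched by $r[E]$ exactly when its first value belongs to the same basic node as the first value of the reference record. This can be read from the instances, whose values are those of the pages in order. □

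*Proof of Theorem 3(2).* Suppose that SFP($H$) has a polynomial-time algorithm, under either notion of richness. Run it on $W_\varphi$, stopping if it exceeds its time bound. From the output, try to compute $J$, extend its literals to an assignment, and test that assignment on $\varphi$.

If $\varphi$ is satisfiable, Lemma 3 shows that the promise holds, and Lemma 4 shows that the test succeeds. If $\varphi$ is unsatisfiable, it cannot succeed. This decides satisfiability in polynomial time.

For non-uniqueness, take $\varphi=(x_1\vee\neg x_1)$. Lemma 3 gives one solution with $J=\{1\}$ and another with $J=\{2\}$. They are different, because the type and the instances determine $J$. □

**Remark.** The grammar of [8] also requires the delimiters of a node, taken together, either to form a single element or to begin and end with a non-empty dead forest. To meet this requirement, surround every element $a[\cdots]$, in pages and wrappers, with two empty elements $a'$ and $a''$. Here $a'$ and $a''$ are distinct fresh tags reserved for $a$.

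This preserves each of the four conditions, so Lemma 3 still holds. The proof of Lemma 4 is also unchanged. The labels within a record remain distinct, the two possible non-empty forests under $v_i$ have no common label, and the clause trees of $R_0$ have no siblings with equal labels. Theorem 3 therefore holds for that grammar as well.
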